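# Three Domains Suffice to Certify All Domain Counterfactuals in Invertible Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain counterfactual predicts how a sample would have appeared in another domain. For invertible latent causal models, the known error bound contains a worst-case term that fitting the data does not reduce. Counterfactual pairs let us check a model directly, but they can be collected in only a few domains. We prove that three domains can be enough. Take a base domain, a mean shift, and a rescaling with an arbitrarily small random nonlinearity. Almost surely, any estimate that nearly reproduces the pairs of these domains is nearly correct in every other domain whose unpaired distribution it nearly fits. Errors are measured on the inferred exogenous noise, and the guarantee is uniform over all measurable true and estimated mixing functions. The proof combines a rigidity theorem for autoregressive models with a Poincaré inequality for counterfactual maps. The inequality also shows that counterfactual invariance of an arbitrary predictor transfers from the three domains to unseen ones. Finally, we show that the guarantee fails for every choice of two domains, and for any finite number of linear Gaussian, additive noise or location–scale domains.

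## 1 Introduction

Suppose that each hospital in a network images its patients differently. A *domain counterfactual* (DCF) asks for the image that a given patient would have produced at another hospital. Zhou et al. (2024) formalized this query with invertible latent domain causal models (ILDs) and showed that answering it does not require recovering the latent variables. They bounded the error by a data fit term plus a worst-case term. The second term does not vanish, even with unlimited data, and they suggested true counterfactual pairs as further supervision.

Pairs are expensive. A few patients may visit three hospitals, but nobody visits all of them. A naïve approach is to validate a model on the available pairs and trust it elsewhere. However, a flexible encoder can overfit to the *domains*, however many samples each contains. Causal representation learning obtains guarantees from pairs by assuming smooth mixing, an exact fit, and interventions that resample the latent variables (von Kügelgen et al., 2021; Brehmer et al., 2022). An ILD instead gives each sample exactly one counterfactual per domain. Table 1 compares these settings. We ask: "Can checking a model on finitely many domains guarantee its counterfactuals on all domains, with no regularity of the mixing function?"

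The answer depends on how the causal mechanisms act on their own noise. Our contributions are:

- **C1** Among sets of domains that generate the model class, we characterize those that give this guarantee. The condition is strong ergodicity of their counterfactual maps (Theorem 1).
- **C2** We prove that three domains almost surely give the guarantee, in every dimension and for every intervention set size (Theorem 2).
- **C3** We bound a predictor's failure of counterfactual invariance in unseen domains linearly by its failure in the three domains. The bound has no capacity term (Corollary 1).
- **C4** We prove that two domains, or any finite number of location–scale domains, are never strongly ergodic (Theorem 3). Thus three is optimal and the nonlinearity is necessary.

**Notation.** We write $\gamma$ for the standard Gaussian measure, or its density, in the dimension given by context. A map $f$ is *autoregressive* if $[f(z)]_j$ depends only on $z_{\le j}$. It is *increasing* if each $[f]_j$ is also strictly increasing in $z_j$. We put $|z|_\wedge=\min(1,|z|)$. The constant $C$ may change from line to line.

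**Table 1:** Guarantees for counterfactuals and counterfactual invariance.

| | Paired data | Mixing or predictor | Guarantee |
|---|---|---|---|
| Zhou et al. (2024) | None | Lipschitz | Bound with a worst-case term |
| von Kügelgen et al. (2021) | Resampled style | Smooth | Content, at an exact optimum |
| Brehmer et al. (2022) | Stochastic hard interventions on all nodes | Smooth | Latent model, at an exact fit |
| Bai et al. (2025) | Noisy pairs spanning a subspace | Linear | Target risk bound |
| This work | Three domains | Measurable | DCFs in all domains, stable under approximate fit |

## 2 Certifying Domain Counterfactuals in Invertible Latent Causal Models

### 2.1 ILD Model

An ILD generates domain $d$ as $g\circ f_d(\epsilon)$. Here $\epsilon\sim\gamma$ lies in $\mathbb R^m$, the mixing function $g$ is shared, and the latent structural causal model (SCM) $f_d$ is invertible and autoregressive. If $k$ mechanisms are intervened, one may take $f_1=\mathrm{Id}$ and place those mechanisms last (Zhou et al., 2024, Theorem 3 and its proof).

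We use this form and write $\epsilon=(c,t)$, with *content* $c\in\mathbb R^{m-k}$ and *style* $t\in\mathbb R^k$. Fix $1\le k\le m$ and $0\le q\le m-k$.

**Definition 1 (Model Class).** Let $\mathcal T$ be the group of increasing autoregressive $C^1$ diffeomorphisms $T(c,t)=(c,T^c(t))$ in which $T^c$ depends on $c$ only through $c_{\le q}$. It carries the topology of $C^1$ convergence on compact sets. The true model is
$$X_d=g(T_d(\epsilon)),\qquad T_d\in\mathcal T,\quad T_1=\mathrm{Id},$$
where $g$ is any Borel bijection onto a standard Borel space $\mathcal X$.

For $q=m-k$, the interventions may depend on all earlier variables. For $q=0$, they change only the noise of the intervened variables. For $k=m$, every mechanism may change.

The domains $1,\dots,N_d$ are *anchors*: we observe pairs $(X_1,X_d)$ that share $\epsilon$. In a further domain $\star$, we observe only unpaired samples.

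### 2.2 Certified Domain Counterfactuals

**Definition 2 (Estimates and Their Errors).** A *$\Lambda$-regular estimate* consists of any Borel bijection $\hat g:\mathbb R^m\to\mathcal X$, and increasing autoregressive $\Lambda$-bi-Lipschitz bijections $\hat f_d$ with $|\hat f_d(0)|\le\Lambda$. Its abducted noise is $\hat\epsilon_d=\hat f_d^{-1}\circ\hat g^{-1}(X_d)$. Its *counterfactual error* and *data fit error* are
$$\Delta_d=\mathbb E|\hat\epsilon_d-\hat\epsilon_1|_\wedge,\qquad \delta_d=\inf\mathbb E|\hat\epsilon_d-\epsilon'|_\wedge ,$$
where the infimum is over couplings with $\epsilon'\sim\gamma$.

The estimate need not be sparse. The error $\delta_d$ depends only on unpaired data, and is at most the total variation distance between model and data in domain $d$.

The estimated DCF of $X_1$ is $\hat X_{1\to d}=\hat g\circ\hat f_d(\hat\epsilon_1)$, while $X_d=\hat g\circ\hat f_d(\hat\epsilon_d)$. Hence $\Delta_d=0$ exactly when the DCF is almost surely correct. If the decoder $\hat g\circ\hat f_d$ is $L$-Lipschitz with $L\ge1$, then $\mathbb E|\hat X_{1\to d}-X_d|_\wedge\le L\Delta_d$.

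**Definition 3 (Certification).** The anchors *certify* $\mathcal T$ if, for every $T_\star\in\mathcal T$, $\Lambda\geq1$ and $\varepsilon>0$, there is $\tau>0$ such that
$$\underbrace{\sum_{d\le N_d}\Delta_d}_{\text{error on anchor pairs}}+\underbrace{\delta_1+\delta_\star}_{\text{unpaired data fit}}\le\tau\quad\Longrightarrow\quad\Delta_\star\le\varepsilon \tag{1}$$
for every $g$ and every $\Lambda$-regular estimate.

Every term on the left of (1) is observable. To describe when (1) holds, put
$$\mathcal E(v)=\sum_{d\le N_d}\mathbb E\,|v(T_d(\epsilon))-v(\epsilon)|^2 .$$

**Definition 4 (Generation and Strong Ergodicity).** The anchors are *generating* if the group $\Gamma$ generated by the $T_d$ is dense in $\mathcal T$. They are *strongly ergodic* if, for uniformly bounded measurable functions $v_n$, the convergence $\mathcal E(v_n)\to0$ implies $\mathbb E\operatorname{Var}(v_n\mid c)\to0$.

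**Theorem 1 (Characterization of Certification).** *Let the anchors be bi-Lipschitz.*

*(a) If they are generating and strongly ergodic, then they certify $\mathcal T$.*

*(b) If they certify $\mathcal T$ and $q<m-k$, then they are strongly ergodic.*

See Appendix A.1 for the proof. Strong ergodicity concerns only nearly *invariant* functions, whereas a good encoder is nearly *equivariant* with respect to unknown mechanisms. The autoregressive structure bridges the two. Increasing mechanisms preserve conditional ranks, so a rapidly oscillating encoder would produce a nearly invariant rank.

## 3 Certification with Three Domains

### 3.1 A Counterfactual Poincaré Inequality

We perturb one location–scale domain by a random spline series. Fix any smoothness $r>1$ and an integer $\kappa\ge r+3$. Let $\psi$ be the cardinal B-spline with support $[-1,\kappa-1]$. It is nonnegative, of class $C^{\kappa-2}$ and positive on $[0,1]$, and its integer translates sum to one. For $j\le k$ and $y=(c_{\le q},t_{\le j})$, define
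$$[W(c,t)]_j=\eta\sum_{\ell\ge0}2^{-r\ell}\sum_{n\in\mathbb Z^{q+j}}\xi_{j,\ell,n}\prod_i\psi(2^\ell y_i-n_i), \tag{2}$$
where the coefficients $\xi$ are independent and uniform on $[-1,1]$. Then $\|W\|_{C^s}\le C_s\eta$ for every $s<r$.

Fix $\sigma>0$ with $\sigma\ne1$, and fix $b\in\mathbb R^k$. Let $\eta\in(0,1]$ be small enough that $\|DW\|\le\sigma/2$ for all values of the coefficients. With $\mathbf e_1$ the first unit vector, the anchors are
$$T_1^c(t)=t,\qquad T_2^c(t)=t+\mathbf e_1,\qquad T_3^c(t)=\sigma t+b+W(c,t). \tag{3}$$

**Theorem 2 (Three Domains Suffice).** *Almost surely, the anchors (3) have the following properties.*

*(a) For almost every $c$, there is $K(c_{\le q})<\infty$ such that every bounded measurable $v:\mathbb R^k\to\mathbb R$ satisfies*
$$\operatorname{Var}_\gamma(v)\le K(c_{\le q})\sum_{d=2,3}\int|v\circ T_d^c-v|^2\,d\gamma . \tag{4}$$

*(b) They are generating and strongly ergodic. Therefore they certify $\mathcal T$.*

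See Appendices A.2 and A.3 for the proof. One event of probability one serves all mixing functions, all estimates and all further domains. In particular, a regular estimate that is exact on the anchors has exact DCFs in every domain that it fits. The latent representation need not be recovered: for $q=0$, the content may be scrambled by any measure-preserving bijection.

Inequality (4) also applies directly to fairness and robustness.

**Corollary 1 (Invariance in Unseen Domains).** *Let $q=0$. Almost surely, there is $K<\infty$, independent of $m$ and $g$, with the following property. Let $X_\star$ be any counterfactual that keeps the content of $X_1$ and whose density with respect to the law of $X_1$ is at most $B$. Then every square-integrable predictor $\phi$ satisfies*
$$\mathbb E|\phi(X_\star)-\phi(X_1)|^2\le2(1+B)K\sum_{d=2,3}\mathbb E|\phi(X_d)-\phi(X_1)|^2 .$$

### 3.2 Two Domains and Location–Scale Domains Fail

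A domain is *location–scale* if
$$[T_d^c(t)]_j=a_{d,j}(c,t_{<j})+s_{d,j}(c,t_{<j})\,t_j\qquad\text{for all }j.$$
This covers linear Gaussian SCMs, nonlinear additive noise models and single-layer affine autoregressive flows.

**Theorem 3 (Optimality).** *If $N_d=2$, or if all anchors are location–scale, then the anchors are not strongly ergodic. There are functions $v_n$ with values $\pm1$ such that $\mathcal E(v_n)\to0$ and $\mathbb E[v_n\mid c]=0$. If the anchors are bi-Lipschitz and $q<m-k$, they therefore do not certify $\mathcal T$.*

See Appendix A.4 for the proof. Thus a classifier can pass almost every paired invariance check while being independent of the content. The anchors (3) have this defect at $\eta=0$, and almost surely lose it at every admissible $\eta>0$.

### 3.3 Proposed Certification Procedure

Train an ILD by likelihood with the added penalty $\Delta_2+\Delta_3$. Then compute empirical versions of $\Delta_2,\Delta_3,\delta_1,\delta_\star$, each on $n$ held-out samples.

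With probability at least $1-\beta$, all four quantities exceed their empirical versions by at most $\sqrt{\log(4/\beta)/(2n)}$. For $\Delta_d$ this is Hoeffding's inequality. For $\delta_d$, convexity bounds the true value by the mean of the empirical value, and McDiarmid's inequality applies. The left side of (1) thus has an upper confidence bound whose slack does not depend on the size of the network.

## 4 Related Work

**Causal Representation Learning.** Besides the works in Table 1, Ahuja et al. (2022) identify representations up to the equivariances of the latent mechanisms. Our use of the group generated by the mechanisms follows that viewpoint. Nasr-Esfahany et al. (2023) identify counterfactuals of monotone mechanisms between observed variables. Recent results use Jacobian sparsity with one aligned pair (Shrestha et al., 2026), or covariate heterogeneity (Braun et al., 2026). Our question differs in asking for stability that is uniform over measurable mixing functions.

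**Counterfactual Invariance.** Veitch et al. (2021) relate counterfactual invariance to robustness. Bai et al. (2025) give finite-sample guarantees from pairs for linear predictors. HaoChen et al. (2021) analyze contrastive learning under spectral assumptions on the augmentation graph. Inequality (4) derives a property of that kind from two deterministic counterfactual maps.

**Expansion and Ergodic Theory.** Strong ergodicity and its conflict with amenability are classical (Schmidt, 1980; Connes et al., 1981), and Theorem 3 applies that theory. Klawe (1984) proved a related obstruction for affine graph constructions.

For $k=1$, inequality (4) is a form of monotone expansion (Dvir and Wigderson, 2010). Bourgain and Yehudayoff (2013) and Boutonnet et al. (2017) established such expansion for Möbius maps with algebraic entries. These maps lie in a finite-dimensional group, so they are not generating. DeWitt et al. (2026) obtain spectral gaps for random dynamics that are coexpanding on average. Our operator estimate borrows from Bilu and Linial (2006) the use of sparse small subgraphs in a trace argument.

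## 5 Conclusion

Pairs from three domains can certify the counterfactuals of an ILD in every other domain, with no regularity of the mixing function. Two domains cannot do so in general, and neither can location–scale domains. Nonlinearity in the noise prevents a model from overfitting to the domains on which it is checked. Appendix B describes the limitations.

# Appendix

## A Proofs and Auxiliary Results

### A.1 Proof of Theorem 1

We take limits of arbitrary measurable functions using the ultraproduct of $(\mathbb R^m,\gamma)$ (Loeb, 1975; Elek and Szegedy, 2012). Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. The sequences $\omega=(z_n)$, identified when they agree on a set in $\mathcal U$, form a probability space with the following properties.

- A uniformly bounded sequence of measurable functions defines a random variable $[v_n](\omega)=\lim_{\mathcal U}v_n(z_n)$, whose mean is $\lim_{\mathcal U}\int v_n\,d\gamma$.
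- Every bounded random variable has this form almost surely.

By truncation, a tight sequence also defines a finite random variable, whose law is the weak limit along $\mathcal U$.

**Proof of (a).** Suppose that (1) fails for some $T_\star,\Lambda,\varepsilon$. Choose mixing functions $g_n$ and estimates for which the left side tends to zero while $\Delta_\star>\varepsilon$.

**Step 1: Passing to the limit.** Put
$$u_n=\hat f_{1,n}^{-1}\circ\hat g_n^{-1}\circ g_n,\qquad S_{d,n}=\hat f_{1,n}^{-1}\circ\hat f_{d,n},$$
so that $\hat\epsilon_d=S_{d,n}^{-1}\circ u_n\circ T_d(\epsilon)$. By Arzelà–Ascoli, the $S_{d,n}$ and their inverses converge locally uniformly along $\mathcal U$. The limits $S_d$ are increasing autoregressive bi-Lipschitz bijections.

Let $z=[\mathrm{Id}]$. Each $T\in\mathcal T$ acts on the ultraproduct term by term. If $\rho_T=d(T_\#\gamma)/d\gamma$, then truncating this continuous density gives
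$$\mathbb E[v\circ T]=\mathbb E[v\,\rho_T(z)] \tag{5}$$
for bounded $v$. In particular, $T$ preserves null sets. The variable $u=[u_n]$ satisfies
$$u\sim\gamma,\qquad u\circ T_d=S_d(u)\quad(d\le N_d),\qquad S_\star^{-1}(u\circ T_\star)\sim\gamma, \tag{6}$$
and $\mathbb E|S_\star^{-1}(u\circ T_\star)-u|_\wedge\ge\varepsilon$.

Let $\mathcal C$ be the $\sigma$-field generated by all variables $[a_n(c)]$. Let $\mathcal F$ be generated by $\mathcal C$ and $z$. Every $T\in\mathcal T$ fixes the variables $[a_n(c)]$ and satisfies $z\circ T=T(z)$, so it preserves $\mathcal F$. Since $\rho_T(z)$ is $\mathcal F$-measurable, (5) implies
$$\mathbb E[v\circ T\mid\mathcal F]=\mathbb E[v\mid\mathcal F]\circ T. \tag{7}$$

If a bounded variable $[v_n]$ is invariant under the anchors, then $\lim_{\mathcal U}\mathcal E(v_n)=0$. Strong ergodicity then gives $[v_n]=[\mathbb E(v_n\mid c)]$. Thus every bounded invariant variable is $\mathcal C$-measurable.

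**Step 2: The limit encoder $u$ is $\mathcal F$-measurable.** We adapt a classical rank argument for order-preserving random dynamics (Arnold, 1998). Suppose inductively that the coordinates $u_{<j}$ are $\mathcal F$-measurable. Let $G(\omega,\cdot)$ be the conditional distribution function of the coordinate $u_j$ given $\mathcal F$. Define the rank $\zeta(\omega)=G(\omega,u_j(\omega))$.

For an anchor $d$, (7) shows that $G(T_d\omega,\cdot)$ is the conditional distribution function of $u_j\circ T_d=[S_d]_j(u_{<j},u_j)$. The map $[S_d]_j(u_{<j},\cdot)$ is an $\mathcal F$-measurable increasing bijection. Therefore, almost surely,
$$G\big(T_d\omega,[S_d]_j(u_{<j},s)\big)=G(\omega,s)\qquad\text{for all }s.$$
Taking $s=u_j$ gives $\zeta\circ T_d=\zeta$. By Step 1, $\zeta$ is $\mathcal F$-measurable.

So $G(\omega,\cdot)$ is almost surely constant under its own law. Its essential supremum under that law is one, so the constant is one and the law is a point mass. Hence $u_j$ is $\mathcal F$-measurable, which completes the induction.

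**Step 3: Extension to the new domain.** Choose $T^{(i)}\in\Gamma$ converging to $T_\star$. By (6), $u\circ T^{(i)}=S^{(i)}(u)$, where $S^{(i)}$ is a product of the maps $S_d^{\pm1}$.

We claim that $v\circ T^{(i)}\to v\circ T_\star$ in probability for every $\mathcal F$-measurable $v$. This is clear for the product of a $\mathcal C$-measurable variable and a continuous function of $z$. Sums of such products are dense in probability. The densities $\rho_{T^{(i)}}$ converge in $L^1$ by Scheffé's lemma, so they are uniformly integrable. Identity (5) therefore extends the claim to all $v$.

Since $u\sim\gamma$, the increasing autoregressive maps $S_\star^{-1}\circ S^{(i)}$ are Cauchy in $\gamma$-measure. A subsequence converges almost everywhere to a map $V$ with $V(u)=S_\star^{-1}(u\circ T_\star)$. Taking coordinatewise upper limits gives a version of $V$ that is autoregressive, with $[V]_j$ nondecreasing in its $j$-th argument. By (6), $V$ preserves $\gamma$.

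Suppose that $[V(y)]_{<j}=y_{<j}$ almost everywhere. Then, for almost every $y_{<j}$, the nondecreasing map $[V]_j(y_{<j},\cdot)$ preserves the one-dimensional Gaussian, so it is the identity. By induction, $V=\mathrm{Id}$ almost everywhere. This contradicts the inequality following (6). ∎

**Proof of (b).** Suppose that the anchors are not strongly ergodic. Then there are $v_n:\mathbb R^m\to[0,1]$ with $\mathcal E(v_n)\to0$ and $\mathbb E\operatorname{Var}(v_n\mid c)\ge\varepsilon>0$.

Draw $s$ uniformly from $[0,1]$, draw $c_{>q}$ from $\gamma$, and put $\chi_n(c_{\le q},t)=\operatorname{sign}(v_n(c,t)-s)$, with $\operatorname{sign}0=1$. Let $t'$ be an independent copy of $t$. Define
$$A_n=\sum_d\mathbb P(\chi_n\circ T_d\ne\chi_n),\qquad A_n'=\mathbb P\big(\chi_n(c_{\le q},t)\ne\chi_n(c_{\le q},t')\big).$$
Averaging over $(s,c_{>q})$ gives $\mathbb EA_n\to0$ and $\mathbb EA'_n\ge2\varepsilon$. By Markov's inequality, we can fix these draws so that $A_n\to0$ and $A'_n\ge\varepsilon$.

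For an independent $\mu\sim\gamma$, the laws of $(t,t+\mu)$ and $(t,t')$ are equivalent. Hence some shift $T_\star(c,t)=(c,t+\mu)$ has $\limsup_n\mathbb P(\chi_n\circ T_\star\ne\chi_n)>0$. Otherwise, dominated convergence would give $A_n'\to0$.

Let $g_n$ be the involution of $\mathbb R^m$ that multiplies $c_{m-k}$ by $\chi_n$. Take the estimate $\hat g=\mathrm{Id}$, $\hat f_d=T_d$. Then $\hat\epsilon_d$ is $\epsilon$ with $c_{m-k}$ multiplied by $\chi_n(T_d\epsilon)$. This sign is independent of $c_{m-k}$ because $q<m-k$. For every domain, therefore,
$$\delta_d=0,\qquad\Delta_d=\mathbb E|2c_{m-k}|_\wedge\cdot\mathbb P(\chi_n\circ T_d\ne\chi_n).$$
So (1) fails. ∎

### A.2 An Operator Estimate for Random Mechanisms

The proof of Theorem 2 uses the following law of large numbers.

**Proposition 1.** *Let $I\subset J$ be half-open cubes in $\mathbb R^k$ with integer corners. Fix $L\ge1$ and $0<\alpha<\min(1,r-1)$. For $d\le N$, let $F_d=h_d+W_d$, where $h_d$ is deterministic and $W_d$ is a series (2) with $q=0$. Assume the following.*

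- *All coefficients are independent, and each is uniform on a centered interval with half-width in $[1/L,1]$.*
- *For all values of the coefficients, $F_d$ is an increasing autoregressive $L$-bi-Lipschitz bijection, $DF_d$ is $\alpha$-Hölder with constant $L$, and $F_d(I)\subset J$.*

*Define $U_d:L^2(J)\to L^2(I)$ by $U_dv=v\circ F_d$. With probability $1-o(1)$ as $N\to\infty$,*
$$\Big\|\frac1N\sum_{d\le N}(U_d-\mathbb EU_d)\Big\|\le CN^{-1/4}.$$
*The constant and the $o(1)$ term are uniform in the $h_d$.*

We first prove two lemmas.

**Lemma 1 (Sparse Random Block Matrices).** *Let $H$ be a finite bipartite multigraph with degrees at most $\Theta$, where $\Theta\ge4D$. Suppose that every nonempty subgraph on at most $n+1$ vertices has a vertex of degree less than $D$. Attach a Hilbert space to each vertex, with total dimension at most $e^n$ on the right side. Let $Y$ be a sum of independent centered blocks of norm at most one, one per edge, each mapping the right space of its edge to the left space. Then*
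$$\mathbb P\big(\|Y\|>CD^{1/4}\Theta^{3/4}\big)\le e^{-n}.$$

*Proof.* Expand $\mathbb E\operatorname{Tr}(Y^*Y)^n$ over closed walks of length $2n$. A walk contributes only if it uses each of its edges at least twice, so it has at most $n+1$ vertices. Its contribution is at most the dimension at its starting vertex. We count these walks.

Let $S$ be a set of at most $n+1$ vertices. Repeatedly removing a vertex of low degree orients the induced subgraph with out-degrees at most $D$. By the Schur test, its adjacency matrix $A_S$ has norm at most $\beta=2\sqrt{D\Theta}\le\Theta$. Put
$$Z_S(x)=\sum_{i\ge0}(2\beta)^{-i}(A_S^i\mathbf 1)(x).$$
Then $Z_S(x)$ increases with $S$, and $\sum_{x\in S}Z_S(x)\le2|S|$.

Fix a starting vertex $x_1$ and $\nu\le n+1$. Generate a walk in $\nu$ stages. At stage $i$, put $S_i=\{x_1,\dots,x_i\}$. Choose a walk from $x_i$ inside $S_i$, giving each walk of length $l$ the probability $(2\beta)^{-l}/Z_{S_i}(x_i)$. If $i<\nu$, then follow a uniformly chosen edge. Call its endpoint $x_{i+1}$ if it is new, and abort otherwise.

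The $x_i$ are distinct, so the AM–GM inequality gives
$$\prod_iZ_{S_i}(x_i)\le\prod_{x\in S_\nu}Z_{S_\nu}(x)\le2^\nu.$$
Each walk of length $2n$ with exactly $\nu$ vertices is therefore generated with probability at least $2^{-\nu}\Theta^{1-\nu}(2\beta)^{\nu-1-2n}$. The number of such walks is at most
$$2(2\Theta)^{\nu-1}(2\beta)^{2n-\nu+1}\le2(4\Theta\beta)^n.$$
Thus $\mathbb E\|Y\|^{2n}\le2(n+1)e^n(4\Theta\beta)^n$. Markov's inequality finishes the proof. ∎

A *level-$\ell$* cube is a set $2^{-\ell}(n+[0,1)^k)$ with $n\in\mathbb Z^k$, and level-$\ell$ intervals are defined likewise. The *own coefficients* of this cube are $\xi_{j,\ell,n_{\le j}}$ for $j\le k$. Two intervals of one level are *congruent* if their indices agree modulo $\kappa$. The properties of $\psi$ give two facts.

- **(F1)** Let $t$ lie in a level-$\ell$ cube. Given all coefficients except its own, $F_d(t)$ is uniform on a box with sides between $C^{-1}2^{-r\ell}$ and $2$.
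- **(F2)** A coefficient whose first index belongs to the interval $a$ does not affect $F_d(t)$ when $t_1$ lies in a different interval congruent to $a$.

The first coordinate $[F_d]_1$ is a function of $t_1$ alone. Define a bipartite multigraph $G_\ell$ as follows. Its left and right vertices are the level-$\ell$ intervals in the first-coordinate projections of $I$ and $J$. It has an edge $(d,a,a')$ whenever
$$\operatorname{dist}([F_d]_1(a),a')\le2^{-\ell}.$$
By the bi-Lipschitz bound, each vertex meets at most a constant number $K_0$ of edges with a given label $d$. Replacing both intervals of an edge by their ancestors at a coarser level gives an edge at that level.

**Lemma 2 (Small Subgraphs Are Sparse).** *Put $\lambda=\lceil2r\rceil+6$, $D=6\kappa K_0^2\lambda^2$ and $\ell_0=\lceil N^{1/4}\rceil$. With probability $1-o(1)$, the following holds for all $\ell\ge\ell_0$. Every nonempty subgraph of $G_\ell$ with minimum degree at least $D$ has at least $(\ell/(\lambda\ell_0))^2$ vertices.*

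*Proof.* Put $\ell_i=\lambda^i\ell_0$, and write $\hat a$ for the level-$\ell_i$ ancestor of $a$. Call $i$ *bad* if, for some $1\le\nu\le2^{\ell_i}$, there are $\nu$ vertices of $G_{\ell_{i+1}}$ spanning $3\nu$ edges $(d,a,a')$ such that the pairs $(d,\hat a)$ are distinct and all the $\hat a$ are congruent.

Fix a candidate list of $3\nu$ edges. Condition on all coefficients except the first-coordinate coefficients belonging to the pairs $(d,\hat a)$. By (F1) and (F2), the values of $[F_d]_1$ at the left endpoints of the intervals $a$ are independent, with densities at most $C2^{r\ell_i}$. Each edge confines one value to an interval of length $C2^{-\lambda\ell_i}$.

For large $N$, we have $N\nu^2\le2^{3\ell_i}$. A union bound over vertex sets and edge lists gives
$$\mathbb P(i\text{ is bad})\le\sum_{\nu\ge1}\Big[C2^{\lambda\ell_i}\big(2^{3\ell_i}2^{(r-\lambda)\ell_i}\big)^3\Big]^\nu\le C2^{-4\ell_i}.$$
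So, with probability $1-o(1)$, no $i$ is bad.

Now take a subgraph as in the statement. For $\ell_i\le\ell$, let $\nu_i$ count the level-$\ell_i$ ancestors of its vertices. Each ancestor meets ancestor edges with at least $D/K_0$ distinct labels. There are thus at least $D\nu_i/(2K_0)$ ancestor edges, and at least $D\nu_i/(2K_0^2)$ distinct pairs $(d,\hat a)$. One congruence class contains at least $3\lambda^2\nu_i$ of these pairs.

If $\ell_{i+1}\le\ell$, choose one level-$\ell_{i+1}$ ancestor edge for each such pair. Since $i$ is not bad,
$$\nu_{i+1}>\min(2^{\ell_i},\lambda^2\nu_i).$$
For large $N$, induction gives $\nu_i\ge\lambda^{2i}$. Take the largest $i$ with $\ell_i\le\ell$. ∎

**Proof of Proposition 1.** Let $X=N^{-1}\sum_d(U_d-\mathbb EU_d)$. Let $P_p$ be the projection onto functions that are constant on level-$p$ cubes.

**Step 1: One band of scales.** Let $\ell\ge C_1\sqrt N$, where $C_1$ is a large constant. Put $M=\lceil2rk\rceil+2$, $p=M\ell$ and $Q=P_{2p}-P_p$.

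Fix a congruence class of level-$\ell$ intervals. Let $\mathcal G$ be generated by all coefficients except those of level $\ell$ whose first index lies in this class. For $a$ in the class, let $1_a$ be the indicator of the slab $\{t_1\in a\}$. By (F2), the operators $1_aU_d$ are conditionally independent given $\mathcal G$.

The function $Qv$ integrates to zero on every level-$p$ cube. Its integral over a box from (F1) therefore comes from a boundary layer of volume at most $C2^{-p}$. For $t$ in these slabs, Cauchy–Schwarz gives
$$\big|\mathbb E[(Qv)(F_d(t))\mid\mathcal G]\big|\le C2^{rk\ell-p/2}\|v\|\le C2^{-\ell}\|v\|. \tag{8}$$

Now put $Y_{d,a}=1_a(U_d-\mathbb E[U_d\mid\mathcal G])Q$. Delete level $\ell$ from the series for $[F_d]_1$, and evaluate the result at the left endpoint of $a$. Let $a'(d,a)$ be the level-$\ell$ interval containing this value. The deleted terms sum to at most $2^{-\ell}$ in absolute value. So the triples $(d,a,a'(d,a))$ form a $\mathcal G$-measurable subgraph $H$ of $G_\ell$, with degrees at most $K_0N$.

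The function $Y_{d,a}v$ depends only on the restriction of $Qv$ to the slabs within a bounded number of positions of $a'(d,a)$. Attach the space of these restrictions to each right vertex, and attach $L^2$ of its slab to each left vertex. Then
$$\sum_{d,a}Y_{d,a}=Y\iota,$$
where $\iota$ lists the restrictions of $Qv$, and $Y$ is a block matrix on $H$ with blocks of norm at most $C$. Bounded overlap gives $\|\iota\|\le C$.

The right spaces have total dimension at most $C2^{2kp}\le e^n$, for an integer $n$ with $\ell\le n\le C\ell$. For large $C_1$, we have $n+1<(\ell/(\lambda\ell_0))^2$. The event that $H$ satisfies the hypothesis of Lemma 1 is thus $\mathcal G$-measurable and contains the event of Lemma 2.

Apply Lemma 1 conditionally and sum over the $\kappa$ classes. Bound both the conditional and the unconditional means by (8). On the event of Lemma 2, and outside a further event of probability $\kappa e^{-\ell}$, we obtain
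$$\|XQ\|\le CN^{-1/4}. \tag{9}$$

**Step 2: Distant scales interact weakly.** For all $p$ and all values of the coefficients,
$$\|(1-P_{2p})U_dP_p\|+\|P_pU_d(1-P_{2p})\|\le C2^{-\alpha p/2}. \tag{10}$$
To see this, let $v=P_pv$. Then $v\circ F_d$ is constant on a level-$2p$ cube unless the image of that cube lies within $C2^{-2p}$ of a face of the level-$p$ grid. This layer carries at most a fraction $C2^{-p}$ of $\|v\|^2$. A change of variables bounds the first term.

For the second term, use the adjoint $U_d^*v=((1_Iv)\circ F_d^{-1})\,|\det DF_d^{-1}|$. The same argument applies, with an extra error $C2^{-2\alpha p}\|v\|$ from the oscillation of the determinant.

**Step 3: Summing the bands.** Put $p_i=2^iM\lceil C_1\sqrt N\rceil$ and $Q_i=P_{p_{i+1}}-P_{p_i}$. With probability $1-o(1)$, (9) holds for all the $Q_i$. For $i\ge1$, (10) gives
$$\|XQ_i-(Q_{i-1}+Q_i+Q_{i+1})XQ_i\|\le C2^{-\alpha p_{i-1}/2}.$$
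The $Q_i$ are mutually orthogonal, so
$$\|X(1-P_{p_1})\|\le3\sup_i\|XQ_i\|+C2^{-\alpha p_0/2}\le CN^{-1/4}.$$

By (10), it remains to bound $P_{p_2}XP_{p_1}$. This is an average of $N$ independent, centered, bounded matrices with at most $e^{C\sqrt N}$ rows and columns. For such an average and $0<s\le1$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$\mathbb P(\|P_{p_2}XP_{p_1}\|>s)\le2\exp\big(C\sqrt N-Ns^2/C\big).$$
Take $s$ to be a large multiple of $N^{-1/4}$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

**Proof of (a).** Fix $c$. Write $T_d$ for $T_d^c$, and write $\mathcal E_c(v)$ for the sum in (4). Let $B_R$ be the centered ball of radius $R$.

**Step 1: The tails.** Let $V=T_3$ if $\sigma<1$, and let $V=T_3^{-1}$ otherwise. Then $|V(t)|\le\min(\sigma,\sigma^{-1})|t|+C$. So there is a deterministic $R$ such that
$$\gamma(t)\le\tfrac14\gamma(V(t))\,|\det DV(t)|\qquad\text{for }|t|>R.$$
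Use $v^2\le2(v-v\circ V)^2+2(v\circ V)^2$ and change variables. In both cases, this gives $\int_{|t|>R}v^2d\gamma\le2\mathcal E_c(v)+\frac12\int v^2d\gamma$. Hence
$$\int v^2d\gamma\le2\int_{B_R}v^2d\gamma+4\mathcal E_c(v). \tag{11}$$

**Step 2: Three domains simulate many.** For an integer $n$, the group element $T_2^{-\lfloor\sigma n\rfloor}\circ T_3\circ T_2^n$ equals
$$t\longmapsto\sigma t+b+(\sigma n-\lfloor\sigma n\rfloor)\mathbf e_1+W(c,t+n\mathbf e_1). \tag{12}$$
For all $n$ and all values of the coefficients, this map is within a fixed distance of $\sigma t$. Choose a compactly supported Lipschitz function $0\le w\le1$ that equals one on the preimage of $B_{R+1}$ under every such map. Choose a cube $I$ containing its support, and a cube $J\supset I$ containing all the images of $I$.

Let $F_d$ be the map (12) with $n=n_0d$, for $d\le N$. If the constant $n_0$ is large, the restrictions $F_d|_I$ involve disjoint sets of coefficients.

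If $q>0$, condition on the coefficients whose content index at level $\ell$ differs from $\lfloor2^\ell c_{\le q}\rfloor$, and absorb their terms into the deterministic part $h_d$. Each remaining coefficient is multiplied by a number between $(\min_{[0,1]}\psi)^q$ and one. For every $q$, the restrictions $F_d|_I$ then have the joint law required by Proposition 1.

Define the random quadratic form
$$\mathcal D_N(v)=\frac1N\sum_{d\le N}\int w\,|v\circ F_d-v|^2dt .$$
Telescope each difference along the product (12). All intermediate points lie in a ball of radius $CN$, on which $\gamma$ is bounded below. Thus
$$\mathcal D_N(v)\le C_N\,\mathcal E_c(v). \tag{13}$$

**Step 3: Comparison with the mean.** Let $\overline{\mathcal D}_N$ be the mean of this form. Expanding the square gives
$$\mathcal D_N(v)=\int v^2\bar\rho-\frac2N\sum_d\langle wv,U_dv\rangle+\int wv^2,\qquad\bar\rho=\frac1N\sum_d(w\circ F_d^{-1})\,|\det DF_d^{-1}|.$$
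The summands of $\bar\rho$ are independent, uniformly bounded, equicontinuous and supported in $J$. Chebyshev's inequality on a finite net gives $\|\bar\rho-\mathbb E\bar\rho\|_\infty\to0$ in probability. Together with Proposition 1, this yields
$$|\mathcal D_N(v)-\overline{\mathcal D}_N(v)|\le\theta_N\int v^2d\gamma\quad\text{for all }v, \tag{14}$$
where $\theta_N\to0$ in probability.

**Step 4: The mean form controls the variance.** The coordinates of $F_d(t)-h_d(t)$ are independent. Each is a sum of independent centered uniform variables, so its density is symmetric and unimodal. Its support is bounded, and its density is bounded by (F1) at level zero. These properties force the density to be bounded below near zero. So there is $r_0\in(0,1)$ such that $F_d(t)$ has density at least $C^{-1}$ within distance $r_0$ of $h_d(t)$.

Substituting $x=h_d(t)$, we obtain
$$\begin{aligned}
\overline{\mathcal D}_N(v)&\ge C^{-1}\int_{B_{R+1}}\min_a\int_{|y-x|<r_0}|v(y)-a|^2\,dy\,dx\\
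&\ge C^{-1}\iint_{\substack{y,y'\in B_R\\|y-y'|<r_0}}|v(y)-v(y')|^2\,dy\,dy'\\
&\ge C^{-1}\min_a\int_{B_R}|v-a|^2d\gamma .
\end{aligned} \tag{15}$$
For the last inequality, cover $B_R$ by finitely many balls of radius $r_0/4$ centered in $B_R$, and apply the triangle inequality along chains of overlapping balls. The constant does not depend on $N$.

**Step 5: Conclusion.** Subtract the minimizing constant in (15) from $v$. Combining (11), (13), (14) and (15) gives
$$\int v^2d\gamma\le(4+CC_N)\,\mathcal E_c(v)+C\theta_N\int v^2d\gamma .$$
So (4) holds with a finite constant whenever $C\theta_N\le1/2$ for some $N$. This event has probability one.

The best constant in (4) is jointly measurable in $c$ and the coefficients, because it suffices to test a countable dense family of Lipschitz functions. Fubini's theorem completes the proof. ∎

**Proof of (b).** For bounded $v$ on $\mathbb R^m$ and any $A>0$, part (a) gives
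$$\mathbb E\operatorname{Var}(v\mid c)\le A\,\mathcal E(v)+\|v\|_\infty^2\,\gamma(K>A).$$
So the anchors are strongly ergodic. It remains to show that the closed subgroup $\overline\Gamma$ equals $\mathcal T$.

**Step 1: Small perturbations of the identity.** By Dirichlet's approximation theorem, choose integers $n_i,n_i'$ with $n_{i+1}-n_i\to\infty$ and $\sigma n_i-n_i'\to0$. Consider the coefficient arrays of $W(c,t+n_i\mathbf e_1)$. Their restrictions to any finite set of indices are independent and identically distributed for all large $i$. By Borel–Cantelli, these arrays almost surely visit every open set of the product space infinitely often.

The series (2) is continuous from that product space to $C^1$ on compact sets. Taking limits of $T_2^{-n_i'}\circ T_3\circ T_2^{n_i}$ shows that $\overline\Gamma$ contains $(c,\sigma t+b+W'(c,t))$ for every realization $W'$ of (2), including $W'=0$. Therefore it contains $(c,t+W'(c,t)/\sigma)$.

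Let $\mathcal V$ be the linear span of the individual terms of (2), regarded as vector fields on $\mathbb R^m$. We have shown that $\mathrm{Id}+sV\in\overline\Gamma$ for every $V\in\mathcal V$ and all sufficiently small $|s|$.

**Step 2: Flows.** Each $V\in\mathcal V$ has bounded derivatives up to order two. So the Euler products $(\mathrm{Id}+sV/i)^{\circ i}$ converge in $C^1$ to its flow at time $s$. All these flows belong to $\overline\Gamma$.

Given $T\in\mathcal T$, the path $T^{[s]}=(1-s)\mathrm{Id}+sT$ stays in $\mathcal T$. Its velocity field $(T-\mathrm{Id})\circ(T^{[s]})^{-1}$ is $C^1$ in space, continuously in $s$. The content components of this field vanish, and its $j$-th style component depends only on $(c_{\le q},t_{\le j})$.

Tensor-product splines are dense in $C^1$ on compact sets. So, on any compact set, the velocity field is approximated in $C^1$ by fields that are piecewise constant in $s$ and take values in $\mathcal V$. Their time-one maps belong to $\overline\Gamma$. Flows and their derivatives depend continuously on the field, so $T\in\overline\Gamma$.

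Theorem 1(a) now gives certification. ∎

**Proof of Corollary 1.** For $q=0$, the constant $K$ does not depend on $c$. Put $v=\phi\circ g$ and $\bar v=\mathbb E[v\mid c]$. Inequality (4) extends to square-integrable functions by truncation, so
$$\mathbb E|\phi(X_1)-\bar v(c)|^2\le K\mathcal E(v).$$
The density bound gives $\mathbb E|\phi(X_\star)-\bar v(c)|^2\le BK\mathcal E(v)$. Both samples have the same content, and the claim follows from $(x-y)^2\le2x^2+2y^2$. ∎

### A.4 Proof of Theorem 3

If $N_d=2$, then $\Gamma$ is cyclic. Location–scale maps form a group, and forgetting the last style coordinate is a homomorphism. Its kernel acts on that coordinate by affine maps, with the earlier coordinates fixed, so the kernel is metabelian. By induction on $k$, the group is solvable. In both cases, $\Gamma$ is countable and amenable.

We use the theorem of Connes, Feldman and Weiss (1981). If a countable amenable group acts on a standard probability space and preserves null sets, then its orbit relation is, off a null set, an increasing union of Borel equivalence relations $\mathcal R_n$ with finite classes.

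Let $\zeta_n(z)$ be the smallest value of $t_1$ in the $\mathcal R_n$-class of $z$. At each point, $\zeta_n$ agrees with the first style coordinate of one of countably many group elements. Each of these is strictly increasing in $t_1$. So the conditional law of $\zeta_n$ given $c$ has no atoms.

Put $v_n=1$ where $\zeta_n$ exceeds its smallest conditional median, and $v_n=-1$ elsewhere. Then $\mathbb E[v_n\mid c]=0$. Since $c$ is constant on orbits, $v_n$ is constant on $\mathcal R_n$-classes. Therefore
$$\mathcal E(v_n)\le4\sum_d\mathbb P\big((\epsilon,T_d\epsilon)\notin\mathcal R_n\big)\longrightarrow0 .$$
The last claim follows from Theorem 1(b). ∎

## B Limitations

The threshold $\tau$ in (1) comes from a compactness argument and is not explicit. It depends on the anchors, $m$, $\Lambda$, $\varepsilon$ and $T_\star$. The constant $K$ produced by our proof may also be very large. The procedure in Section 3.3 therefore does not yet give numerical error bars for $\Delta_\star$, and we report no experiments.

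Theorem 2 covers almost every perturbation in the family (3). It does not cover every nonlinear triple of domains, and it gives no way to verify a particular triple. We assume exact pairs and increasing mechanisms. Finally, converting a small positive $\Delta_\star$ into an error in the observed space requires a modulus of continuity for the estimated decoder.
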